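\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HR}{{}^*\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\sign}{sign}

\title{How Many Neurons Does a Global Optimum Need to Fail?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can have zero training loss and yet return almost nothing away from its training points. How many neurons does this take, and how does the answer depend on the meaning of ``almost''? We take $n\ge d\ge2$ random points in $[0,1]^d$ with labels $\pm1$, and require the output to have absolute value at most $\delta\le 1/2$ outside arbitrarily small balls around them. We prove that, with two hidden layers: 1) for ReLU and Parametric ReLU activation functions, the least number of neurons has order $\min\{n,\sqrt{dn/\delta}\}$, 2) for the Sigmoid activation function, it has order $\sqrt{dn}$ for every $\delta>0$. All constants are absolute, and the weights are unrestricted. The ReLU lower bound goes beyond parameter counting. It combines a sharp bound of order $d/\delta$ for one spike of a shallow network with random sampling of the second hidden layer.
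\end{abstract}

\section{Introduction}
Zero training loss says little about what a network does between the training points. Guan \cite{guan} illustrates this with global optima that consist of one narrow spike at each point of a grid. Outside the spikes, the output is zero for ReLU and Parametric ReLU networks. For Sigmoid networks, both this output and the loss are arbitrarily small. The widths do not depend on how narrow the spikes are, but for general labels the second hidden layer has at least one neuron per training point. By comparison, two hidden layers with $O(\sqrt n)$ neurons can fit $n$ points if nothing is required elsewhere \cite{huang,yun}. Deep memorizing networks with few parameters and poor accuracy are also known \cite{yu}. We determine how far the spike constructions can be compressed.

Throughout, $n\ge d\ge2$. The training set is $\{\x_i,y_i\}_{i=1}^n$, where $X=(\x_1,\dots,\x_n)$ consists of distinct points of $[0,1]^d$ and $|y_i|\le1$. Networks are fully connected, with hidden widths $H_1,H_2,\dots$ and an affine output neuron. The \emph{size} is the number of hidden neurons. We say that an architecture \emph{fails at level $\delta$} if, for every $\epsilon>0$, some weights and biases give an output $f$ with
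\begin{align}
&f(\x_i)=y_i, &&i=1,\dots,n, \label{fit}\\
&|f(\x)|\le\delta, &&\x\in[0,1]^d,\ \dis(\x,X)\ge\epsilon, \label{small}
\end{align}
where $\dis$ is the Euclidean distance. By \eqref{fit}, $f$ is a global optimum of the mean squared and mean absolute errors. By \eqref{small}, a classifier that disregards outputs in $[-\delta,\delta]$ makes no prediction away from $X$.

The learning problem in \cite{guan} is posed for uniformly sampled points, and our lower bounds concern this case: ``for almost every $X$'' means with probability one for such a sample. Our main result, Theorem \ref{main}, says that for labels $\pm1$ and $0<\delta\le1/2$, the smallest ReLU architecture with two hidden layers that fails at level $\delta$ has size
\[
\min\Big\{n,\ \sqrt{dn/\delta}\Big\}
\]
up to absolute constants. Counting parameters gives only $\sqrt{dn}$. That smaller order turns out to be the exact one for Sigmoid networks, so the cost of a small $\delta$ depends on the activation function.

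Section \ref{sec2} treats one spike of a shallow network. Section \ref{sec3} contains the lower bound and the matching constructions for ReLU networks, and examines attached layers. Sections \ref{sec4} and \ref{sec5} deal with Parametric ReLU and Sigmoid networks, and Section \ref{sec6} concludes.

\section{The Cost of One Spike in a Shallow Neural Network}\label{sec2}
Obstructions to localization with one hidden layer go back to \cite{blum,chui}. Wojtowytsch \cite{woj} estimates the weight norm of shallow bump functions of infinite width, and Safran, Reichman and Valiant \cite{srv} prove width bounds that grow with the accuracy for the maximum function. We need the optimal width of a spike, jointly in the dimension and the accuracy, and we have not found it in the literature. The difficulty is that, as $\epsilon\to0$, neurons may become nearly parallel at many different rates while their unbounded weights cancel.

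To keep track of these rates we use the ordered field $\HR$ of hyperreal numbers, that is, real sequences modulo a free ultrafilter \cite{goldblatt}. A hyperreal is \emph{finite} if its absolute value is below some real number, and \emph{infinitesimal} if it is below every positive real number. Let $\cO$ be the ring of finite numbers and $\fm$ its ideal of infinitesimals. The elements of $\cO\setminus\fm$ are the \emph{units} of $\cO$. Each $z\in\cO$ differs by an infinitesimal from a unique real number $\st z$. A vector is called finite, infinite or infinitesimal according to its length. Orthogonal projections and orthonormal bases exist as over $\R$.

Let $a(z)=\max\{z,0\}$. A sequence of ReLU networks with fixed widths defines one network with weights in $\HR$, evaluated term by term. If the terms satisfy \eqref{small} with $\epsilon=1,\frac12,\frac13,\dots$, this network satisfies \eqref{small} for all hyperreal $\x$, with an infinitesimal $\epsilon$.

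\begin{theorem}\label{local}
Let $D\ge2$, $0<\delta\le1/2$, and
\[
F(v)=\beta+\sum_{j=1}^H\alpha_j\,a(g_j(v)),\qquad v\in\HR^D,
\]
where the $g_j$ are affine and all coefficients are in $\HR$. Suppose that $|F(0)|\ge1$ and that $|F(v)|\le\delta$ for $\epsilon\le|v|\le r$, with $\epsilon>0$ infinitesimal and $r>0$ real. Put $u_j=-\nabla g_j/g_j(0)$ if $g_j(0)\ne0$, and $u_j=0$ otherwise. Then the number $k$ of indices $j$ with $u_j$ infinite satisfies
\[
k\ge\frac{D-1}{32\,\delta}.
\]
\end{theorem}

\begin{proof}
Dividing by $F(0)$, we may assume $F(0)=1$. Put $c_j=\alpha_j|g_j(0)|/2$. From $a(z)=(z+|z|)/2$ and $|1-z|+|1+z|=2+2a(|z|-1)$, we get, for $t>0$,
\begin{equation}\label{even}
\frac{F(tv)+F(-tv)}2=1+t\,h(v)+\sum_j c_j\,a\big(t|u_j\cdot v|-1\big),
\end{equation}
where $h(v)=\sum_{g_j(0)=0}\alpha_j|g_j(v)|/2$.

\emph{Step 1. Many partial sums of the $c_j$ are close to one.}
By a \emph{module of order $s$} we mean a set that can be written as
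\[
B=\cO^D+I_1w_1+\dots+I_sw_s,\qquad w_l\in\HR^D,\quad I_l\in\{\cO,\fm\}.
\]
It is closed under addition and under multiplication by $\cO$. Put $W(B)=\sum_{u_j\notin B}c_j$. We claim that if $s\le D-1$, then $W(B)$ is finite and
\begin{equation}\label{W}
|\st W(B)-1|\le\delta.
\end{equation}

Fix a representation of each $u_j\in B$, and let $\pi\in\fm$ bound the absolute values of the finitely many infinitesimal coefficients used. Replacing each summand $\fm w_l$ by $\cO\pi w_l$ does not change which $u_j$ lie in $B$. So we may assume that every $I_l$ is $\cO$.

Among the coordinate vectors and the $w_l$, choose $D$ vectors whose determinant has the largest absolute value. By Cramer's rule, every one of these generators has coordinates in $[-1,1]$ in the chosen basis. If $v_1,\dots,v_D$ is the dual basis, it follows that
\[
B=\{u:\ u\cdot v_l\in\cO,\ l=1,\dots,D\}.
\]
The $v_l$ are finite, since $B\supset\cO^D$. As $s<D$, there is also a vector $v_0$ of length one orthogonal to all $w_l$, and $u\cdot v_0\in\cO$ for $u\in B$.

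For $\lambda\in\R^{D+1}$, let $v=\sum_{l=0}^D\lambda_lv_l$. The $\lambda$ for which $v$ is infinitesimal form a proper subspace of $\R^{D+1}$. For each $u_j\notin B$, so do the $\lambda$ for which $u_j\cdot v$ is finite. Choose $\lambda$ outside these finitely many subspaces. Then $|v|$ is a unit, and $u_j\cdot v$ is infinite exactly when $u_j\notin B$. Hence there are an infinitesimal $t_0>0$ and a real $t_1>0$ such that, for $t_0\le t\le t_1$,
\[
\epsilon\le t|v|\le r,\qquad\text{and}\qquad t|u_j\cdot v|>1\iff u_j\notin B.
\]
On this interval, \eqref{even} has the form $1-W(B)+\gamma t$ and is bounded by $\delta$. Eliminating $\gamma$ between the two endpoints gives $|1-W(B)|\le\delta(t_1+t_0)/(t_1-t_0)$, which proves \eqref{W}.

\emph{Step 2. Classes of neurons.}
Let $B$ have order at most $D-2$. Call two indices $i,j$ with $u_i,u_j\notin B$ equivalent if $u_i-\lambda u_j\in B$ for some unit $\lambda$. This is an equivalence relation with at most $k$ classes, which we call $B$-classes. If $B\subset B'$, then each $B'$-class is a union of $B$-classes, and the vectors of the remaining $B$-classes lie in $B'$.

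If $u_j\notin B$, the class $K$ of $j$ consists exactly of the $i$ with
\[
u_i\in(B+\cO u_j)\setminus(B+\fm u_j).
\]
Indeed, such a $u_i$ is outside $B$, and its coefficient of $u_j$ must be a unit. Conversely, if $u_i-\lambda u_j$ and $u_i-\mu u_j$ both lie in $B$, with $\lambda$ a unit and $\mu\in\fm$, then $u_j\in B$, because $\lambda-\mu$ is a unit. Therefore $\sum_{i\in K}c_i$ is finite by Step 1, and its standard part $c(K)$ satisfies
\begin{equation}\label{swap}
\st W(B+\fm u_j)-\st W(B+\cO u_j)=c(K).
\end{equation}
If $u_j\in B$, the left side is zero. Define
\begin{equation}\label{Phi}
\Phi(B)=\sum_{B\text{-classes }K}|c(K)|.\qquad\text{Then}\qquad\Phi(B)\ge\st W(B)\ge\tfrac12.
\end{equation}

\emph{Step 3. Halving $\Phi$.}
Let $B$ have order $s\le D-2$, and put $m=\lfloor8\delta k/\Phi(B)\rfloor+1$. We claim that if $s+m\le D-1$, then some module $B'$ of order $s+m-1$ has $\Phi(B')\le\Phi(B)/2$.

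Suppose not. For each $B$-class $K$, pick $j\in K$ and set
\[
(E_K^+,E_K^-)=
\begin{cases}
(\fm u_j,\ \cO u_j)&\text{if }c(K)\ge0,\\
(\cO u_j,\ \fm u_j)&\text{if }c(K)<0.
\end{cases}
\]
Draw classes $K_1,\dots,K_m$ independently, choosing $K$ with probability $|c(K)|/\Phi(B)$, and let
\[
C_l=B+\sum_{i\le l}E_{K_i}^++\sum_{i>l}E_{K_i}^-,\qquad l=0,\dots,m.
\]
Fix $l\ge1$ and condition on all $K_i$ with $i\ne l$. Then $C_l=B'+E^+_{K_l}$ and $C_{l-1}=B'+E^-_{K_l}$ for a fixed module $B'\supset B$ of order $s+m-1$. By \eqref{swap}, the difference $\st W(C_l)-\st W(C_{l-1})$ equals $\sign(c(K_l))\,c(K')$ if $K_l$ is contained in a $B'$-class $K'$, and is zero otherwise. Its conditional expectation is thus
\[
\frac1{\Phi(B)}\sum_{K'}c(K')\sum_{K\subset K'}c(K)
=\frac1{\Phi(B)}\sum_{K'}c(K')^2
\ge\frac{\Phi(B')^2}{k\,\Phi(B)}>\frac{\Phi(B)}{4k},
\]
by the Cauchy--Schwarz inequality and our supposition. Summing over $l$, the expectation of $\st W(C_m)-\st W(C_0)$ exceeds $m\Phi(B)/(4k)>2\delta$. This contradicts \eqref{W}.

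\emph{Step 4. Iteration.}
Start from $B_0=\cO^D$ and apply Step 3 for as long as possible. We obtain modules $B_i$ of orders $s_i\le D-2$, with $s_0=0$, $s_{i+1}=s_i+\lfloor8\delta k/\Phi(B_i)\rfloor$ and $\Phi(B_{i+1})\le\Phi(B_i)/2$. By \eqref{Phi}, the process ends at some $B_T$. The condition $s+m\le D-1$ is violated there, so
\[
D-1\le\sum_{i=0}^T\frac{8\delta k}{\Phi(B_i)}\le\frac{16\,\delta k}{\Phi(B_T)}\le32\,\delta k.\qedhere
\]
\end{proof}

\begin{example}\label{star}
The bound has the right order in both $D$ and $\delta$. Let
\begin{equation}\label{hat}
\phi(z)=a(z+1)-2a(z)+a(z-1)=\max\{1-|z|,0\},
\end{equation}
and take $\kappa=\lceil(D-1)/\delta\rceil$ vectors $\theta_s\in\R^D$, any $D$ of which are linearly independent. The function $\kappa^{-1}\sum_s\phi(M\theta_s\cdot v)$ uses $3\kappa$ neurons and equals $1$ at the origin. For large $M$, at most $D-1$ terms are nonzero at any $v$ with $|v|\ge\epsilon$, so the function is at most $\delta$ there.
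\end{example}

\section{Sharp Bounds for Networks with ReLU Activation Functions}\label{sec3}
We use three standard facts about semialgebraic sets and maps \cite[Chapters 3 and 4]{vdd}. Images and closures do not increase dimension. A set whose fibers over $\R^P$ have dimension at most $e$ has dimension at most $P+e$. A subset of $\R^M$ of dimension less than $M$ has measure zero.

\subsection{The Lower Bound}
Near a point that the hyperplanes of the first hidden layer avoid, a network with two hidden layers is shallow. This observation is used in \cite{srv}, and Safran \cite{safran} combines it with points in general position to prove exponential depth separations. In our setting, it shows that either $H_1\ge n/d$ or $H_2$ is large enough for a single spike. The second alternative does not grow with $n$, because one neuron can take part in many spikes.

To bound this sharing, we show that a random fraction $O(\delta)$ of the second layer already encodes a constant fraction of the $dn$ coordinates of $X$. We then count the parameters of this subnetwork only. The following lemma does the counting, in the spirit of Sontag \cite{sontag}.

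For $A\subset\{1,\dots,H_1\}$, let $g_j^A$ be the affine function of $\x$ obtained from the input of the $j$th neuron of the second layer as follows: replace $a$ by the identity for first-layer neurons in $A$, and by zero for the others.

\begin{lemma}\label{count}
For almost every $X$, the following holds for all networks with two hidden layers and weights in $\HR$, all $q\ge1$, and all $I\subset\{1,\dots,n\}$. Suppose that for each $i\in I$ there are a set $A_i$ and a point $\z_i$, with $\z_i-\x_i$ infinitesimal, such that $q$ of the functions $g_j^{A_i}$ vanish at $\z_i$ and have linearly independent gradients. Then
\[
q|I|\le(d+1)H_1+(H_1+1)H_2.
\]
\end{lemma}

\begin{proof}
The right side is the number $P$ of weights and biases in the hidden layers. There are countably many choices of $H_1,H_2,q,I$, the sets $A_i$, and the $q$ indices for each $i$. Fix one with $q|I|>P$.

Let $Z\subset\R^P\times\R^{dn}$ consist of the real parameters and points $(\z_1,\dots,\z_n)$ that satisfy the vanishing and independence conditions. It is semialgebraic, and each nonempty fiber over $\R^P$ is an affine space of dimension $dn-q|I|$. Hence $\dim Z<dn$, and the closure of the projection of $Z$ to $\R^{dn}$ has measure zero. A hyperreal solution, completed by $\z_i=\x_i$ for $i\notin I$, provides real solutions whose points are arbitrarily close to $X$. So it exists only if $X$ belongs to this null set.
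\end{proof}

\begin{prop}\label{lower}
For almost every $X$, the following holds for all $H_1,H_2$ and $0<\delta\le1/2$. If, for every $\epsilon>0$, some ReLU network with widths $H_1,H_2$ satisfies \eqref{small} and $|f(\x_i)|\ge1$ for all $i$, then
\begin{equation}\label{product}
(H_1+1)H_2\ge\frac{d\,(n-16H_1)}{512\,\delta}.
\end{equation}
\end{prop}

\begin{proof}
We may assume that Lemma \ref{count} holds for $X$, that the points are in the open cube, and that no hyperplane contains more than $d$ of them. Pass to a network $f$ with weights in $\HR$ and an infinitesimal $\epsilon$. Put $q=\lceil d/4\rceil$, and note that $3q\le d+1$ for all $d\ge2$.

\emph{Step 1. Freezing the first layer.}
Say that a first-layer neuron with input $\omega\cdot\x+b$ is \emph{near} $\x_i$ if $\omega\ne0$ and $(\omega\cdot\x_i+b)/|\omega|\in\fm$. In that case the standard parts of $\omega/|\omega|$ and $b/|\omega|$ define a real hyperplane through $\x_i$. So each neuron is near at most $d$ points. Call $i$ \emph{good} if fewer than $q$ neurons are near $\x_i$. At least $n-dH_1/q\ge n-4H_1$ indices are good.

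Fix a good $i$. Let $V\subset\HR^d$ be the orthogonal complement of the vectors $\omega$ of the neurons near $\x_i$, and let $A_i$ be the set of first-layer neurons with positive input at $\x_i$. There is a real $r>0$ such that, for $v\in V$ with $|v|\le r$, the point $\x_i+v$ is in the cube, its distance from $X$ is $|v|$, and every first-layer input has the same sign there as at $\x_i$. For these $v$,
\[
f(\x_i+v)=\beta+\sum_{j=1}^{H_2}\alpha_j\,a\big(g_j^{A_i}(\x_i+v)\big).
\]
Let $u_j$ be the projection of $-\nabla g_j^{A_i}/g_j^{A_i}(\x_i)$ onto $V$, or zero if the denominator vanishes. A subspace $L\subset V$ of codimension less than $q$ in $V$ has dimension at least $d-2(q-1)\ge q+1$. Applying Theorem \ref{local} in orthonormal coordinates on any such $L$, we find that
\begin{equation}\label{many}
\text{the projection of $u_j$ onto $L$ is infinite for at least $q/(32\delta)$ indices $j$.}
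\end{equation}

\emph{Step 2. Pivots.}
For $J\subset\{1,\dots,H_2\}$, perform the following procedure, starting from $L=V$. Choose $j\in J$ for which the projection of $u_j$ onto $L$ is longest, taking the least index in a tie. If this projection is infinite, call $j$ a \emph{pivot} and replace $L$ by $L\cap u_j^\perp$. Repeat until there are $q$ pivots or no $j\in J$ has an infinite projection. Let $\Pi(J)$ be the set of pivots. We say that $J$ \emph{locates} $\x_i$ if $|\Pi(J)|=q$.

If $J$ locates $\x_i$, the pivots satisfy the hypothesis of Lemma \ref{count} at $\x_i$. To see this, list them in order as $j_1,\dots,j_q$, and let $e_1,\dots,e_q\in V$ be the Gram--Schmidt orthonormalization of their vectors. Put $R_{ts}=u_{j_t}\cdot e_s$. Then $R_{ss}$ is positive and infinite, $R_{ts}=0$ for $t<s$, and $|R_{ts}|\le R_{ss}$ by the choice of $j_s$. The system
\[
\sum_{s\le t}\frac{R_{ts}}{R_{ss}}\,\zeta_s=1,\qquad t=1,\dots,q,
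\]
is triangular, with finite entries and ones on the diagonal, so its solution is finite. Hence $v=\sum_s\zeta_se_s/R_{ss}$ is infinitesimal and $u_{j_t}\cdot v=1$ for all $t$. This means that all $g_{j_t}^{A_i}$ vanish at $\x_i+v$. Their gradients are independent, because their projections onto $V$ are.

\emph{Step 3. Sampling the second layer.}
Put each index into $J$ independently with probability $p=\min\{1,64\delta\}$. We claim that $J$ locates $\x_i$ with probability at least $1/2$. For $p=1$ this follows directly from \eqref{many}. For $p=64\delta$ we use the double counting behind the sampling lemma of Clarkson \cite{clarkson} and G\"artner and Welzl \cite{gw}.

Suppose that $J$ does not locate $\x_i$. Let $L$ be the final subspace, and let $j$ be any index counted in \eqref{many}. Then $j\in\Pi(J\cup\{j\})$. Otherwise the procedure would choose the same pivots for $J\cup\{j\}$ as for $J$, and would stop at $L$ although $u_j$ has an infinite projection there. Since the random set $J\cup\{j\}$ is independent of the event $j\in J$, we obtain
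\[
q\ge\mathbb E|\Pi(J)|=p\sum_{j=1}^{H_2}\Pr\big(j\in\Pi(J\cup\{j\})\big)
\ge p\,\frac q{32\delta}\,\Pr(J\text{ does not locate }\x_i).
\]
This proves the claim.

\emph{Step 4. Counting.}
Use the same random $J$ for all good indices, and let $I(J)$ be the set of those whose points it locates. Lemma \ref{count}, applied to the network that keeps only the second-layer neurons in $J$, gives
\[
q|I(J)|\le(d+1)H_1+(H_1+1)|J|.
\]
Take expectations, and use $q\ge d/4$ and $d+1\le3d/2$. Then
\[
\frac d8\,(n-4H_1)\le\frac{3d}2H_1+64\,\delta\,(H_1+1)H_2,
\]
which is \eqref{product}.
\end{proof}

\subsection{Matching Constructions}\label{constructions}
Write $\x=(\xi_1,\dots,\xi_d)$. Fix a linear function $t=t(\x)$, with positive coefficients of sum one, such that the values $t_i=t(\x_i)$ are distinct. Then $0\le t\le1$ on the cube, and $(t,\xi_2,\dots,\xi_d)$ determines $\x$. As in memorization with two hidden layers \cite{huang,yun}, we cut the data into blocks along $t$ and let each second-layer neuron serve one point in every block. Here these neurons form copies of Example \ref{star}.

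\begin{prop}\label{upper}
Let $1\le m\le n$ and $0<\delta\le1/2$. For every training set, the ReLU architecture with $H_1=m+d-1$ and $H_2=6\lceil n/m\rceil\lceil d/\delta\rceil$ fails at level $\delta$.
\end{prop}

\begin{proof}
Choose knots $-1=\tau_0<\tau_1<\dots<\tau_m=2$, different from all $t_i$, so that each interval between consecutive knots contains at most $\lceil n/m\rceil$ of the $t_i$. The first layer consists of $a(t-\tau_b)$, $0\le b<m$, and $a(\xi_l)=\xi_l$, $2\le l\le d$. Let $\mathcal S$ be the space of continuous piecewise linear functions of $t$ with these knots. A second-layer input can be any element of $\mathcal S$ plus any linear function of $\xi_2,\dots,\xi_d$.

Split the points into at most $2\lceil n/m\rceil$ groups, so that each group $\Gamma$ has at most one point per interval and has a sign $s_\Gamma=\pm1$ with $y_i=s_\Gamma|y_i|$ on $\Gamma$. Arbitrary values at the $t_i$ of one group can be interpolated in $\mathcal S$, by choosing the values at the knots from left to right. So there are $R_{\Gamma,l}\in\mathcal S$ interpolating the $l$th coordinates of the points of $\Gamma$, and $Y_\Gamma\in\mathcal S$ interpolating the numbers $1-|y_i|$.

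There is also $Z_\Gamma\in\mathcal S$ whose zeros are exactly the $t_i$ of the group. Start with the value $1$ at $\tau_0$. Keep the function constant on an interval with no point of $\Gamma$, and let it cross zero at $t_i$ on an interval that has one. Then
\[
G_\Gamma(\x)=\big(Z_\Gamma(t),\ \xi_2-R_{\Gamma,2}(t),\ \dots,\ \xi_d-R_{\Gamma,d}(t)\big)
\]
vanishes in the cube exactly on $\Gamma$.

Let $\kappa=\lceil d/\delta\rceil$. We choose vectors $\theta_{\Gamma,s}\in\R^d$, $1\le s\le\kappa$. Call a pair $(\Gamma,s)$ \emph{stray} at $\x$ if $G_\Gamma(\x)\ne0$ but $\theta_{\Gamma,s}\cdot G_\Gamma(\x)=0$. For $d+1$ given pairs, the set of $(\x,\theta)$ at which all of them are stray is semialgebraic, and its nonempty fibers over the cube have codimension $d+1$. Its projection to the space of $\theta$ therefore has measure zero. A pair is stray at a given $\x_i$ only for $\theta$ in a hyperplane. Thus we can fix $\theta$ so that at most $d$ pairs are stray at any point of the cube, and none at any training point.

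With $\phi$ from \eqref{hat}, let
\[
f(\x)=\sum_\Gamma\frac{s_\Gamma}\kappa\sum_{s=1}^\kappa\phi\big(M\theta_{\Gamma,s}\cdot G_\Gamma(\x)+Y_\Gamma(t)\big).
\]
This takes three second-layer neurons per pair. At $\x_i$, its own group contributes $s_\Gamma\phi(1-|y_i|)=y_i$, and the other groups contribute zero once $M$ is large.

On the compact subset of the cube where $\dis(\x,X)\ge\epsilon$, no $G_\Gamma$ vanishes. So the $(d+1)$st smallest of the numbers $|\theta_{\Gamma,s}\cdot G_\Gamma(\x)|$ is positive there, and by continuity it is bounded away from zero. The $Y_\Gamma$ are bounded. Hence, for large $M$, at most $d$ terms are nonzero at each point of this set, and $|f|\le d/\kappa\le\delta$.
\end{proof}

For very small $\delta$, it is cheaper to let the first layer mark the points.

\begin{prop}\label{exact}
For almost every $X$ and all labels, the ReLU architecture with $H_1=n+2d$ and $H_2=n$ fails at level $0$.
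\end{prop}

\begin{proof}
After adding at most $d$ auxiliary points, split the points into vertex sets of nondegenerate $d$-simplices. These have at most $n+d$ facets in total. For each facet, take an affine function $\ell$ defining its hyperplane and a neuron $a(\ell)$. With $d$ further neurons $a(\xi_l)$, the functions $|\ell|=2a(\ell)-\ell$ are available to the second layer. The sum $T_i$ of $|\ell|$ over the $d$ facets at the vertex $\x_i$ vanishes only at $\x_i$. So $\sum_iy_i\,a(1-MT_i)$ has the required properties for large $M$.
\end{proof}

\begin{theorem}\label{main}
For almost every $X$, all labels $y_i=\pm1$, and all $0<\delta\le1/2$, the least size $S(\delta)$ of a ReLU architecture with two hidden layers that fails at level $\delta$ satisfies
\[
\frac1{32}\min\Big\{n,\sqrt{dn/\delta}\Big\}\le S(\delta)\le17\min\Big\{n,\sqrt{dn/\delta}\Big\}.
\]
Moreover, for each given $H_1$ with $2d\le H_1\le n/32$, the least possible $H_2$ satisfies
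\[
\frac{dn}{2048\,\delta}\le H_1H_2\le\frac{30\,dn}{\delta}.
\]
\end{theorem}

\begin{proof}
Put $s=\sqrt{dn/\delta}$, so that $s\ge d$. If $H_1>n/32$, the lower bound on the size holds. Otherwise \eqref{product} and $H_1+1\le2H_1$ give $H_1H_2\ge s^2/2048$, and $H_1+H_2\ge2\sqrt{H_1H_2}\ge s/32$.

If $s>n$, Proposition \ref{exact} gives size at most $4n$. In Proposition \ref{upper} we have $\lceil n/m\rceil\le2n/m$ and $\lceil d/\delta\rceil\le5d/(4\delta)$, so $H_2\le15s^2/m$. If $s\le n$, the choice $m=\lceil s\rceil$ gives $H_1\le2s$ and $H_2\le15s$. For a given $H_1\ge2d$, take $m=H_1-d+1\ge H_1/2$.
\end{proof}

\subsection{Attached Hidden Layers}
The architectures in \cite{guan} end with any number of additional hidden layers, each of which may have a single neuron. Such layers do not affect our lower bound.

\begin{prop}
If both labels $1$ and $-1$ occur, the lower bounds of Theorem \ref{main} remain valid for $H_1+H_2$ and $H_1H_2$ when any number of ReLU layers of width one follow the second hidden layer.
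\end{prop}

\begin{proof}
Consider the maps $\psi:\R\to\R$ that are constant or have the form
\[
\psi(z)=\min\{\max\{\lambda z+\mu,\,b\},\,b'\},\qquad-\infty\le b<b'\le\infty.
\]
This family contains the identity and is preserved by applying an affine map or $a$. So the output is $\psi(f_2)$, where $f_2$ is the input of the third hidden layer. Both labels are attained, hence $\psi$ is not constant, $b\le-1$ and $b'\ge1$. The network $\lambda f_2+\mu$ has two hidden layers. It has absolute value at least one on $X$, and it equals $\psi(f_2)$ wherever $|\psi(f_2)|<1$. Proposition \ref{lower} applies to it.
\end{proof}

\begin{remark}
Width one cannot be replaced by width two. For labels $\pm1$, take $f$ from Proposition \ref{upper} with $\delta=1/2$ and $m=\lceil\sqrt{dn}\rceil$. Then $2a(f-\frac12)-2a(-f-\frac12)$ has size $O(\sqrt{dn})$ and satisfies \eqref{fit} and \eqref{small} with $\delta=0$.
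\end{remark}

\section{Sharp Bounds for Networks with Parametric ReLU Activation Functions}\label{sec4}
Let $\sigma_\alpha(z)=z$ for $z\ge0$ and $\sigma_\alpha(z)=\alpha z$ for $z<0$, where $\alpha\ne1$. Define $S_\alpha(\delta)$ as in Theorem \ref{main}, with $\sigma_\alpha$ in place of $a$.

\begin{prop}
For every $\alpha\ne1$, we have $S(\delta)/2\le S_\alpha(\delta)\le2S(\delta)$. Thus $S_\alpha(\delta)$ has order $\min\{n,\sqrt{dn/\delta}\}$, with constants independent of $\alpha$.
\end{prop}

\begin{proof}
Since $\sigma_\alpha(z)=a(z)-\alpha\,a(-z)$, doubling the widths converts a $\sigma_\alpha$ network into a ReLU network. In the other direction we use the identity from \cite[Section 4]{guan}: for $c>0$ and $z\le c$,
\[
a(z)=\frac{\sigma_\alpha(z)-\sigma_\alpha(z-c)-\alpha c}{1-\alpha}.
\]
The input of each neuron is bounded on the cube, so a large $c$ converts a ReLU network into a $\sigma_\alpha$ network of twice the widths.
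\end{proof}

\section{Sharp Bounds for Networks with Sigmoid Activation Functions}\label{sec5}
Let $\sigma(z)=1/(1+e^{-z})$. Finite differences of a smooth activation function approximate polynomials, a standard device \cite{pinkus}. The first layer can therefore approximate a sum of squares that vanishes on a whole group of points. This replaces the averaging in Proposition \ref{upper} and removes the dependence on $\delta$.

\begin{prop}\label{sig}
Let $1\le m\le n$. For every training set, the Sigmoid architecture with $H_1=(d+1)m+d-1$ and $H_2=2\lceil n/m\rceil$ fails at every level $\delta>0$.
\end{prop}

\begin{proof}
We may assume $\delta\le1/2$. Take $t$ from Section \ref{constructions}, and let $\mathcal P$ be the span of
\[
t^j\ \ (0\le j\le2m),\qquad\xi_lt^j\ \ (0\le j<m),\qquad\xi_l^2,\qquad l=2,\dots,d.
\]
As $\sigma$ is analytic and not a polynomial, there is a point $c$ where none of its derivatives vanishes. For $\eta>0$, give the $H_1$ first-layer neurons the inputs
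\[
c+j\eta t\ \ (1\le j\le2m),\qquad c+\eta\xi_l+j\eta t\ \ (0\le j<m),\qquad c+2\eta\xi_l.
\]
Write $\Delta_h\sigma(z)=\sigma(z+h)-\sigma(z)$. As $\eta\to0$, uniformly on the cube,
\[
\frac{\Delta_{\eta t}^j\sigma(c)}{\eta^j\sigma^{(j)}(c)}\to t^j,\qquad
\frac{\Delta_{\eta\xi_l}\Delta_{\eta t}^j\sigma(c)}{\eta^{j+1}\sigma^{(j+1)}(c)}\to\xi_lt^j,\qquad
\frac{\Delta_{\eta\xi_l}^2\sigma(c)}{\eta^2\sigma''(c)}\to\xi_l^2.
\]
The left sides are affine combinations of the first-layer outputs. They define a linear map $T_\eta$ from $\mathcal P$ to the possible second-layer inputs, with $T_\eta Q\to Q$ uniformly for $Q$ in bounded subsets of $\mathcal P$.

Split the points into $\lceil n/m\rceil$ groups $\Gamma$ of at most $m$ points. Let $R_{\Gamma,l}(t)$ be the Lagrange polynomial interpolating their $l$th coordinates. Then
\[
Q_\Gamma(\x)=\prod_{\x_i\in\Gamma}(t-t_i)^2+\sum_{l=2}^d\big(\xi_l-R_{\Gamma,l}(t)\big)^2
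\]
belongs to $\mathcal P$, is nonnegative, and vanishes exactly on $\Gamma$. For $\zeta\in[-2,2]^n$, let $Y_\Gamma^\zeta(t)$ be the Lagrange polynomial with value $\zeta_i$ at $t_i$ for $\x_i\in\Gamma$, and put
\[
f^\zeta=4\sum_\Gamma\Big(\sigma\big(T_\eta(Y_\Gamma^\zeta-MQ_\Gamma)\big)-\sigma\big(T_\eta(-MQ_\Gamma)\big)\Big).
\]
Choose first $M$ large and then $\eta$ small. Then, for all $\zeta\in[-2,2]^n$ simultaneously, $f^\zeta$ satisfies \eqref{small} and
\[
\big|f^\zeta(\x_i)-(4\sigma(\zeta_i)-2)\big|\le\tfrac12,\qquad i=1,\dots,n.
\]
Since $4\sigma(2)-2>3/2$, the continuous function $\zeta\mapsto f^\zeta(\x_i)-y_i$ is positive on the face $\zeta_i=2$ and negative on the face $\zeta_i=-2$. By the Poincar\'e--Miranda theorem \cite{kulpa}, $n$ continuous functions with these signs have a common zero. This gives \eqref{fit}.
\end{proof}

\begin{theorem}\label{sigmain}
For every training set, a Sigmoid architecture with two hidden layers and size at most $8\sqrt{dn}$ fails at every level $\delta>0$. For almost every $X$ and all labels $\pm1$, a Sigmoid or ReLU architecture of any depth that fails at level $1/2$ has size at least $\sqrt{dn}/4$.
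\end{theorem}

\begin{proof}
Taking $m=\lceil\sqrt{n/d}\,\rceil$ in Proposition \ref{sig} gives $H_1,H_2\le4\sqrt{dn}$.

For the lower bound we count dimensions, as in \cite{sontag}. The real exponential field is o-minimal \cite{wilkie}, so the facts stated at the start of Section \ref{sec3} also hold for sets and maps definable in it \cite{vdd}. Fix an architecture with $P<dn$ parameters, and disjoint closed balls $U_1,\dots,U_n$ in the cube with rational centers and radii. There are countably many such choices. Map each parameter vector to $(\z_1,\dots,\z_n)$, where $\z_i$ is the lexicographically first maximizer of $|f|$ on $U_i$. This map is definable, so the closure of its image has measure zero. If $\x_i\in U_i$ for all $i$, then \eqref{fit} and \eqref{small} force $|\z_i-\x_i|<\epsilon$ for small $\epsilon$. Hence the architecture can fail on such an $X$ only if $X$ is in this null set.

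Thus $P\ge dn$ for almost every $X$. An architecture of size $S$ has $P\le(d+2)S+S^2/4+1$. Since $2\le d\le\sqrt{dn}$, this is less than $dn$ when $S<\sqrt{dn}/4$.
\end{proof}

\begin{example}
On a grid with $n=N^d$ points, the Sigmoid construction of \cite[Section 5.2]{guan} has $2dN+N^d$ neurons in its first two layers and an arbitrarily small loss. Theorem \ref{sigmain} needs at most $8\sqrt d\,N^{d/2}$ neurons, and the loss is exactly zero.
\end{example}

For random points with $n\ge4d$, the table lists the order of the least size with two hidden layers.
\begin{center}
\begin{tabular}{l*{3}{c}}
Level & $\delta=1/2$ & $\delta=\sqrt{d/n}$ & $0<\delta\le d/n$\\
\hline
ReLU, Parametric ReLU & $\sqrt{dn}$ & $d^{1/4}n^{3/4}$ & $n$\\
Sigmoid & $\sqrt{dn}$ & $\sqrt{dn}$ & $\sqrt{dn}$
\end{tabular}
\end{center}

\section{Conclusions}\label{sec6}
For random samples and each of the three activation functions in the spike constructions of \cite{guan}, we have found the least size of such a construction with two hidden layers, up to absolute constants. A ReLU or Parametric ReLU network either spends order $n$ neurons in its first layer, or has order at least $dn/\delta$ connections between its hidden layers. A Sigmoid network needs only the $\sqrt{dn}$ neurons that it takes to store the positions of the points.

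The lower bounds have two limitations. They concern widths that work for every $\epsilon$, as in \cite{guan}, and the hyperreal argument does not say how small $\epsilon$ must be before they take effect. They also use the randomness of the sample, so they do not apply to grids. The optimal size at a prescribed $\epsilon$, and its dependence on $\delta$ for grids, are not settled here.

\begin{thebibliography}{99}
\bibitem{blum} E.~K. Blum and L.~K. Li. Approximation theory and feedforward networks. \emph{Neural Networks}, 4:511--515, 1991.
\bibitem{chui} C.~K. Chui, X.~Li, and H.~N. Mhaskar. Neural networks for localized approximation. \emph{Math. Comp.}, 63:607--623, 1994.
\bibitem{clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42:488--499, 1995.
\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
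\bibitem{gw} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25:569--590, 2001.
\bibitem{goldblatt} R.~Goldblatt. \emph{Lectures on the Hyperreals}. Springer, 1998.
\bibitem{guan} Q.~Guan. How can deep neural networks fail even with global optima? arXiv:2407.16872, 2024.
\bibitem{huang} G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. \emph{IEEE Trans. Neural Networks}, 14:274--281, 2003.
\bibitem{kulpa} W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly}, 104:545--550, 1997.
\bibitem{pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.
\bibitem{safran} I.~Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
\bibitem{srv} I.~Safran, D.~Reichman, and P.~Valiant. How many neurons does it take to approximate the maximum? In \emph{SODA}, 2024. arXiv:2307.09212.
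\bibitem{sontag} E.~D. Sontag. Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters. \emph{Neural Computation}, 9:337--348, 1997.
\bibitem{wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.
\bibitem{woj} S.~Wojtowytsch. Optimal bump functions for shallow ReLU networks: weight decay, depth separation, curse of dimensionality. \emph{J. Mach. Learn. Res.}, 25(27):1--49, 2024.
\bibitem{yu} L.~Yu, X.-S. Gao, L.~Zhang, and Y.~Miao. Generalizability of memorization neural networks. In \emph{NeurIPS}, 2024. arXiv:2411.00372.
\bibitem{yun} C.~Yun, S.~Sra, and A.~Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. In \emph{NeurIPS}, 2019.
\end{thebibliography}

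\end{document}
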